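# Sensory capacity above efficiency one half: a cubic tradeoff for linear sensors of arbitrarily driven Gaussian signals

Claude

*Autonomous unpublished manuscript*

## Abstract

The sensory capacity $C$ compares the information in the present state of a sensor with the information in its history. Hartich, Barato and Seifert found that $C=1$ restricts the efficiency to $\eta\le1/2$. For a model with one equilibrium signal variable, they also found $C\le2\sqrt{\eta(1-\eta)}$. We study how far this tradeoff extends for stationary overdamped linear Langevin systems without feedback from the sensor to the signal. Signal and sensor may have any number of degrees of freedom and may be arbitrarily far from equilibrium. We show that driven signals with two degrees of freedom violate the square-root bound at every $1/2<\eta<1$. A universal tradeoff nevertheless survives: every system in this class with $\eta>1/2$ obeys $1-C\ge(2-1/\eta)^3/5000$. The exponent 3 is optimal, while the constant is not optimized. A second inequality determines the smallest possible $1/C$ to within $1/4$ at each such efficiency. In particular, the largest capacity is asymptotic to $2\sqrt{1-\eta}$ as $\eta\to1$.

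## I. Introduction

A sensor must dissipate free energy to stay correlated with a changing environment. In bipartite Markov systems, the learning rate of the sensor is bounded both by its entropy production and by the transfer entropy rate from the signal [1–3]. The first inequality defines the efficiency $\eta$ [1]. Hartich, Barato and Seifert used the second to define the sensory capacity $C$ [4].

Their main result is that $C=1$ implies $\eta\le1/2$, assuming that a suitable fictitious memory exists. For a one-variable sensor following an Ornstein–Uhlenbeck signal, they obtained the quantitative version
$$C\le2\sqrt{\eta(1-\eta)}.\tag{1}$$
Their numerics indicate that (1) persists for $\eta\ge1/2$ when one memory variable is added.

Later work related $C=1$ to sufficient statistics and examined two-variable linear systems further [5]. The capacity has also been discussed for systems that are not bipartite [6]. Other inequalities bound the learning rate in terms of dissipation and Fisher information [7,8], but do not involve the transfer entropy rate.

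A statement about $C=1$ does not by itself constrain a sensor with $C=0.999$. Larger networks or more strongly driven signals might approach $C=1$ at an efficiency well above $1/2$. To our knowledge, no published bound excludes this, even for linear systems.

In this paper, we exclude it for all overdamped linear systems without feedback. Let $C_*(\eta)$ be the supremum of the capacity over this class at efficiency $\eta$. We prove
$$1-C_*(\eta)\asymp(\eta-\tfrac12)^3\quad(\eta\downarrow\tfrac12),\qquad C_*(\eta)\sim2\sqrt{1-\eta}\quad(\eta\uparrow1),\tag{2}$$
where $\asymp$ means equality up to constant factors. Bound (1) would give a quadratic law at $\eta=1/2$. Driving the signal thus changes the exponent of the tradeoff, but cannot move its threshold. Our bounds depend neither on the dimensions nor on the entropy production of the signal, and they require no fictitious memory.

Section II defines the systems and expresses the three rates in frequency space. Section III treats a bare sensor and contains the examples. The general bounds are proved in Sec. IV, and Sec. V concludes. Appendix A derives the spectral formulas. Appendices B and C contain two estimates used in Sec. IV.

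## II. Linear bipartite systems and sensory capacity

### A. Definition of the system

The signal $x$ and the sensor $y\in\mathbb R^m$ obey
$$\dot x=-Ax+\sqrt2\,\Gamma\xi^{\rm x},\qquad \dot y=Hx-Ky+\sqrt2\,\xi^{\rm y}.\tag{3}$$
The noises are independent standard white noises, and $\xi^{\rm x}$ has $d$ components. All matrices are real, and the eigenvalues of $A$ and $K$ have positive real parts. We consider the steady state $\rho(x,y)$ and assume that the covariance $\Sigma$ of $x$ is positive definite. All variables are even under time reversal, and $k_{\rm B}T=1$.

Any positive definite diffusion matrix of the sensor can be brought to the form (3) by a linear change of $y$. The sensors with and without memory in Ref. [4] are therefore included. We allow $D\equiv\Gamma\Gamma^\top$ to be singular. The rates below are continuous in $D$, so our examples can be approximated with $D>0$.

### B. Learning rate, transfer entropy rate and entropy production

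Let $F\equiv Hx-Ky$ and $\nu\equiv F-\nabla_y\ln\rho(x,y)$. For a diffusion, the learning rate, the entropy production of the sensor and the transfer entropy rate are [4,9,10]
$$l=\langle\nu\cdot\nabla_y\ln\rho(x|y)\rangle,\qquad \sigma=\langle\nu\cdot F\rangle,\qquad \mathcal T=\tfrac14\big\langle|F_t-\langle F_t|\{y_{t'}\}_{t'\le t}\rangle|^2\big\rangle .$$
We assume $l>0$ and set $C\equiv l/\mathcal T$ and $\eta\equiv l/\sigma$.

Write $y=Lx+e$, where $e$ is independent of $x$ and has covariance $R$. Define
$$M\equiv R^{-1},\qquad n\equiv L\Gamma,\qquad N\equiv nn^\top,\qquad \tilde A\equiv\Sigma A^\top\Sigma^{-1}.$$
The matrix $\tilde A$ governs the time-reversed signal. As shown in Appendix A,
$$KR+RK^\top=2(I+N),\qquad l=\operatorname{tr}(K-M)=\operatorname{tr}(NM).\tag{4}$$

### C. Representation in frequency space

We introduce
$$\chi\equiv(K-s)^{-1},\qquad U\equiv L(s+\tilde A)^{-1}\Gamma,\qquad v\equiv sU-n,\qquad \Phi\equiv H(s+\tilde A)^{-1}\Gamma .$$
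These functions satisfy
$$\Phi=KU-v=n+(K-s)U.\tag{5}$$
Unless stated otherwise, $s=i\omega$, integrals run over real $\omega$, a star denotes the adjoint, and $\|\cdot\|$ is the Frobenius norm.

The input $Hx$ has spectral density $2S$, where $S\equiv\Phi\Phi^*$. With $Z\equiv\omega^2\chi(I+S)\chi^*$, Appendix A gives
$$\mathcal T=\frac1{4\pi}\int\ln\det(I+S)\,d\omega,\tag{6}$$
$$\sigma=\operatorname{tr}K+\frac1\pi\int\operatorname{tr}(Z-I)\,d\omega,\tag{7}$$
$$\sigma-l=\operatorname{tr}[(K-M)R(K-M)^\top]+\frac1\pi\int\|v\|^2d\omega.\tag{8}$$
Equation (6) is classical [9–11], and (7) is a form of the Harada–Sasa equality [12].

Every real rational $\Phi$ that vanishes at infinity and has all its poles in $\operatorname{Re}s<0$ comes from a signal. To construct it, take a minimal realization $\Phi=H(s+\tilde A)^{-1}\Gamma$, solve $\tilde A\Sigma+\Sigma\tilde A^\top=2\Gamma\Gamma^\top$, and set $A=\Sigma\tilde A^\top\Sigma^{-1}$.

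We also use the Jensen–Bode sum rule. Let $G(s)=I+G_1/s+O(s^{-2})$ be a square real rational matrix without poles in $\operatorname{Re}s\ge0$. Then
$$\frac1{2\pi}\int\ln|\det G|^2d\omega\ge\operatorname{tr}G_1,\tag{9}$$
with equality if $\det G$ has no zeros in $\operatorname{Re}s>0$. Indeed, write $\det G=\prod_j(s+b_j)/(s+a_j)$ with $\operatorname{Re}a_j>0$. The left side is $\sum_j(|\operatorname{Re}b_j|-\operatorname{Re}a_j)$, and the right side is $\sum_j(b_j-a_j)$.

## III. Sensory capacity and efficiency for a bare sensor

A bare sensor has $m=1$. We choose the unit of time such that $K=1$. Equations (4) and (5) then give
$$l=\frac N{1+N},\qquad N=\|\Phi(1)\|^2.\tag{10}$$

### A. Signal with two degrees of freedom

For positive parameters $n,\gamma,\theta,a$, let $\kappa\equiv\gamma+\theta$ and take $d=1$ with
$$U=\frac{n(s+\gamma)}{(s+a)(s+\kappa)},\qquad \Phi=n\,\frac{(1+\theta+a)s+\gamma+a\kappa}{(s+a)(s+\kappa)}.$$
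For small $a$ this signal has two degrees of freedom. It is out of equilibrium, because detailed balance, $AD=DA^\top$, would make $\Gamma$ an eigenvector of $A$ and $\Sigma$ singular.

Here $v=-n[(\theta+a)s+a\kappa]/[(s+a)(s+\kappa)]$, so that (8) gives
$$\frac1\eta=(1+N)\left[1+\frac{(\theta+a)^2+a\kappa}{a+\kappa}\right].$$
For $\Phi=(c_1s+c_0)/(s^2+a_1s+a_0)$, factorizing $1+S$ in (6) yields
$$2\mathcal T=\Big[a_1^2+c_1^2+2\sqrt{a_0^2+c_0^2}-2a_0\Big]^{1/2}-a_1.$$
We now let $a\to0$, which can be done at fixed $\eta$ by adjusting $N=n^2$. The result is
$$\frac1\eta=(1+N)\Big(1+\frac{\theta^2}\kappa\Big),\qquad 2\mathcal T=\sqrt{\kappa^2+N(1+\theta)^2+2n\gamma}-\kappa.\tag{11}$$

*Violation of the square-root bound.* Fix $1/2<\eta<1$ and $\kappa=1$. At $\theta=0$, Eqs. (10) and (11) give $0<n<1$ and equality in (1). For small $\theta>0$, keeping $\eta$ fixed changes $n$ and $l$ only by $O(\theta^2)$. However,
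$$2\mathcal T=\sqrt{(1+n)^2-2n(1-n)\theta+n^2\theta^2}-1$$
decreases at first order in $\theta$. Hence
$$C_*(\eta)>2\sqrt{\eta(1-\eta)}\qquad(\tfrac12<\eta<1).\tag{12}$$

*Cubic approach to maximal capacity.* For $0<\theta<1$, choose $\gamma=2\theta$ and $N=(1-\theta)/(1+\theta)$. Then $2l=1-\theta$, $\eta=\frac12+\theta/(3+\theta)$, and
$$2(\mathcal T-l)=\sqrt{(1+2\theta)^2+4\theta(1-\theta)\big[(1-\theta^2)^{-1/2}-1\big]}-(1+2\theta)=\theta^3+O(\theta^4).$$
Therefore
$$1-C_*(\eta)\le[27+o(1)]\,(\eta-\tfrac12)^3\qquad(\eta\downarrow\tfrac12).\tag{13}$$
For example, $\theta=0.1$ gives $\eta\simeq0.532$ and $1-C\simeq8.4\times10^{-4}$. Bound (1) would require $1-C\ge2.08\times10^{-3}$.

### B. Optimal signal spectrum

For a bare sensor, the optimization over all signals reduces to one parameter. With $d\varpi\equiv d\omega/[\pi(1+\omega^2)]$, Eqs. (6) and (7) become
$$4\mathcal T[S]=\int(1+\omega^2)\ln(1+S)\,d\varpi,\qquad \sigma[S]=\int\omega^2S\,d\varpi .$$
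Let $\Lambda[S]\equiv\int\ln S\,d\varpi$. Subharmonicity of $\ln\|\Phi\|$ gives Szegő's inequality $\ln N\le\Lambda[S]$. Equality holds if $d=1$ and $\Phi$ has no zeros in $\operatorname{Re}s>0$.

Fix a weight $\alpha>0$. For $\mu>0$, let $S_\mu(\omega)$ be the positive root of
$$(1+\omega^2)\frac S{1+S}+\alpha\omega^2S=\mu .$$
Then the infimum over all bare sensors and all signals is
$$\inf\Big(\frac4C+\frac\alpha\eta\Big)=\inf_{\mu>0}\big(4\mathcal T[S_\mu]+\alpha\sigma[S_\mu]\big)\big(1+e^{-\Lambda[S_\mu]}\big).\tag{14}$$

To prove this, note that the integrand of $4\mathcal T+\alpha\sigma-\mu\Lambda$ is convex in $\ln S$ and minimal at $S_\mu$. The bounds $\mu/[1+(1+\alpha)\omega^2]\le S_\mu\le\mu/(\alpha\omega^2)$ show that all integrals are finite and that $\Lambda[S_\mu]$ increases continuously from $-\infty$ to $\infty$. Given a signal, choose $\mu$ with $\Lambda[S_\mu]=\Lambda[S]$. Then $4\mathcal T+\alpha\sigma$ is at least its value at $S_\mu$, while $1/l\ge1+e^{-\Lambda[S]}$ by (10).

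Conversely, $\min\{(1+\omega^2)S_\mu,c\}$ extends to a continuous positive function of $1/(1+\omega^2)\in[0,1]$. Approximate it uniformly by positive polynomials. The resulting spectra have rational factors $\Phi$ without zeros or poles in $\operatorname{Re}s\ge0$, and these are realized by signals according to Sec. II C. Letting $c\to\infty$ proves (14).

## IV. Tradeoff between sensory capacity and efficiency

### A. Bounds in arbitrary dimension

Our main result is that every system (3) with $l>0$ and $\eta>1/2$ satisfies
$$\boxed{\;1-C\ge\frac1{5000}\Big(2-\frac1\eta\Big)^3\;}\tag{15}$$
and
$$\boxed{\;\frac1C\ge\frac1{2\sqrt{\eta(1-\eta)}}-\frac14\Big(2-\frac1\eta\Big).\;}\tag{16}$$
Equations (13) and (15) give the cubic law in (2). Equations (12) and (16) give
$$0<\frac1{2\sqrt{\eta(1-\eta)}}-\frac1{C_*(\eta)}<\frac14\qquad(\tfrac12<\eta<1),$$
which implies the second law in (2).

### B. General proof of the cubic bound

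The idea is to compare the spectrum of the sensor with a reference spectrum of Markovian form. The deficit $\Delta\equiv\mathcal T-l$ controls the distance between the two, except in frequency bands with a very large signal-to-noise ratio. These bands are either narrow or costly in dissipation.

*Dissipation as a spectral trace.* Let $W\equiv Z^{-1}$. Since $\frac1{2\pi}\int\ln\det(\omega^2\chi\chi^*)\,d\omega=-\operatorname{tr}K$, Eqs. (6) and (7) give
$$\sigma-2\mathcal T=\frac1{2\pi}\int\operatorname{tr}h(W)\,d\omega,\qquad h(w)\equiv\ln w-2+\frac2w .$$
Define $\bar h(w)\equiv h(w)$ for $w\ge1$ and $\bar h(w)\equiv1-w$ for $w\le1$. Define also $E(z)\equiv z-1-\ln z$ for $z\ge1$ and $E(z)\equiv0$ otherwise. The inequality $1-1/z\le\ln z$ implies $h(w)\ge\bar h(w)+2E(1/w)$. Hence
$$\sigma-2\mathcal T\ge\frac1{2\pi}\int\operatorname{tr}\bar h(W)\,d\omega+\mathcal E,\qquad \mathcal E\equiv\frac1\pi\int\operatorname{tr}E(Z)\,d\omega.\tag{17}$$

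*Reference spectrum.* Set $g\equiv2Mn$ and
$$V\equiv\begin{pmatrix}V_1\\V_2\end{pmatrix},\qquad V_1\equiv I-n^\top\chi^*g,\qquad V_2\equiv\chi^*g .$$
This is a standard construction in Nevanlinna–Pick interpolation [13]. Using $n=Rg/2$ and (4), we find
$$V^*V-I=g^\top\big[\chi(I+N)\chi^*-\tfrac12(\chi R+R\chi^*)\big]g=0 .$$
Thus $\Pi_0\equiv VV^*$ is an orthogonal projection in $\mathbb C^{d+m}$. Let $\Pi$ be the orthogonal projection onto the range of $\binom I\Phi$, and let $\iota\equiv\binom0I$ embed $\mathbb C^m$ in $\mathbb C^{d+m}$. Define
$$p\equiv\iota^*(I-\Pi)\iota=(I+S)^{-1},\qquad p_0\equiv\iota^*(I-\Pi_0)\iota=I-V_2V_2^* .$$
Then $W=\omega^{-2}(K-s)^*p\,(K-s)$. Its counterpart is
$$W_0\equiv\omega^{-2}(K-s)^*p_0\,(K-s)=I+\frac{i(K-K^\top)}\omega+\frac{K^\top K-gg^\top}{\omega^2}\ge0 .$$
Appendix B shows that a spectrum of this form satisfies
$$\int\operatorname{tr}\bar h(W_0)\,d\omega\ge0.\tag{18}$$

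*Distance to the reference.* By (5),
$$\Theta\equiv V^*\binom I\Phi=V_1^*+g^\top\chi\Phi=I+g^\top U.\tag{19}$$
Let $\delta\equiv\ln\det(I+\Phi^*\Phi)-\ln|\det\Theta|^2$. With the isometry $\tilde V\equiv\binom I\Phi(I+\Phi^*\Phi)^{-1/2}$, we have
$$\delta=-\ln\det(\tilde V^*\Pi_0\tilde V)\ge\operatorname{tr}[(I-\Pi_0)\Pi]\ge0.\tag{20}$$
Both $I+g^\top U(s)$ and $V_1=I-n^\top(K^\top+s)^{-1}g$ have no poles in $\operatorname{Re}s\ge0$. Their $1/s$ coefficients have traces $2l$ and $-2l$, respectively. Since $\det p_0=|\det V_1|^2$, the sum rule (9) yields
$$\frac1{4\pi}\int\delta\,d\omega\le\Delta,\qquad \frac1{4\pi}\int\ln\det p_0\,d\omega\ge-l.\tag{21}$$
We may discard the finitely many frequencies at which $\omega$, $\det\Theta$ or $\det V_1$ vanishes.

*Comparison of the spectra.* Fix $0<\epsilon<1$ and let
$$p_\epsilon\equiv\iota^*(I-\Pi+\epsilon^2\Pi)\iota=(I+\epsilon^2S)(I+S)^{-1}\ge p .$$
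The matrix $\mathcal U\equiv(I-\Pi+\epsilon\Pi)\,\iota\,p_\epsilon^{-1/2}$ is an isometry. With $\mathcal X\equiv(I-\Pi_0)(I-\Pi+\Pi/\epsilon)$, we have
$$\mathcal B\equiv p_\epsilon^{-1/2}p_0\,p_\epsilon^{-1/2}=\mathcal U^*\mathcal X^*\mathcal X\mathcal U,\qquad \mathcal X\mathcal X^*\le I+(\epsilon^{-2}-1)(I-\Pi_0)\Pi(I-\Pi_0).$$
The ordered eigenvalues of $\mathcal B$ are bounded by those of $\mathcal X\mathcal X^*$. By (20), therefore, $\operatorname{tr}\ln\max(\mathcal B,1)\le(\epsilon^{-2}-1)\delta$, where the maximum acts on eigenvalues. The matrix $\bar p\equiv p_\epsilon^{1/2}\max(\mathcal B,1)\,p_\epsilon^{1/2}$ consequently obeys
$$\bar p\ge p,\qquad \bar p\ge p_0,\qquad \ln\det\bar p\le\ln\det p_\epsilon+(\epsilon^{-2}-1)\delta.\tag{22}$$

The function $\bar h-\ln$ is decreasing and $\bar h+\ln$ is increasing. We apply the first fact to $W\le\bar W$ and the second to $W_0\le\bar W$, where $\bar W\equiv\omega^{-2}(K-s)^*\bar p\,(K-s)$. This gives
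$$\operatorname{tr}\bar h(W)\ge\operatorname{tr}\bar h(W_0)+\ln\det p+\ln\det p_0-2\ln\det\bar p .$$
Let $\mathcal T_\epsilon\equiv\frac1{4\pi}\int\ln\det(I+\epsilon^2S)\,d\omega$, which is the transfer entropy rate at the weakened coupling $\epsilon H$. Integrating, and using (18), (21) and (22), we obtain
$$\frac1{2\pi}\int\operatorname{tr}\bar h(W)\,d\omega\ge2\Delta-4\mathcal T_\epsilon-4(\epsilon^{-2}-1)\Delta .$$
With (17), this becomes
$$2l-\sigma\le4\mathcal T_\epsilon+4\Delta/\epsilon^2-8\Delta-\mathcal E.\tag{23}$$

*Completion of the proof.* Appendix C shows that
$$4\mathcal T_\epsilon\le12\epsilon l+24\epsilon^2\mathcal T+8\Delta+\mathcal E.\tag{24}$$
Insert (24) into (23) and divide by $\mathcal T$. With $\beta\equiv2-1/\eta\in(0,1]$, the result is
$$\beta C\le12\epsilon C+24\epsilon^2+4(1-C)/\epsilon^2 .$$
The choice $\epsilon=\beta/20$ gives $0.4\beta C\le0.06\beta^2+1600(1-C)/\beta^2$. Hence $0.34\beta\le1601(1-C)/\beta^2$, which proves (15).

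### C. General proof of the bound at high efficiency

Let $X$ be any real symmetric $m\times m$ matrix and $\Theta_X\equiv I+2n^\top XU$. Since $n=sU-v$ and $s$ is imaginary,
$$\Theta_X^*\Theta_X=I+4U^*XNXU-2(v^*XU+U^*Xv).$$
Put $q\equiv(I+\Phi^*\Phi)^{-1/2}$, $\hat U\equiv Uq$ and $\hat v\equiv vq$. Concavity of $\ln\det$, together with $\Phi=KU-v$, gives
$$\ln|\det\Theta_X|^2\le\ln\det(I+S)+4\|n^\top X\hat U\|^2-4\operatorname{Re}\operatorname{tr}(\hat v^*X\hat U)-\|K\hat U-\hat v\|^2 .$$
For $\alpha>0$, add $\alpha(\|v\|^2-\|\hat v\|^2)\ge0$ to the right side and complete the square in $\hat v$. Integration and (9) then yield
$$\operatorname{tr}(NX)\le\mathcal T+\frac\alpha{4\pi}\int\|v\|^2d\omega-\frac14\operatorname{tr}(\Xi B_X),\tag{25}$$
where
$$\Xi\equiv\frac1\pi\int\hat U\hat U^*d\omega,\qquad B_X\equiv K^\top K-\frac{(K-2X)^\top(K-2X)}{1+\alpha}-4XNX .$$
The matrix $\Xi$ is real, positive semidefinite and independent of $X$.

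Choose a basis $\psi_i$ in which $R=\sum_i\psi_i\psi_i^\top$ and $\Xi=\sum_i\zeta_i\psi_i\psi_i^\top$ with $\zeta_i\ge0$. Then $\psi_i^\top M\psi_j=\delta_{ij}$. Define
$$u_i\equiv M\psi_i,\qquad w_i\equiv(K-M)\psi_i,\qquad l_i\equiv u_i\cdot w_i,\qquad t_i\equiv l_i/|u_i|^2 .$$
By (4), $l_i=u_i^\top Nu_i\ge0$ and $\sum_il_i=l$. The first term in (8) equals $\sum_i|w_i|^2\ge\sum_it_il_i$.

Take $X=\sum_ik_iu_iu_i^\top$, so that $X\psi_i=k_iu_i$ and $\operatorname{tr}(NX)=\sum_ik_il_i$. The part of $w_i$ orthogonal to $u_i$ contributes a nonnegative amount to $\psi_i^\top B_X\psi_i$. Hence
$$\psi_i^\top B_X\psi_i\ge|u_i|^2\Big[(1+t_i)^2-\frac{(1+t_i-2k_i)^2}{1+\alpha}-4k_i^2t_i\Big].$$
With $a\equiv\sqrt{1+\alpha}$ and $b_i\equiv\sqrt{1+\alpha t_i}$, the bracket vanishes for
$$k_i=\frac{a^2+b_i^2-2}{2(ab_i-1)}\ge\frac{a^2+b_i^2}{2ab_i}=c(r_i),\qquad c(r)\equiv\frac{1+r}{2\sqrt r},\quad r_i\equiv\frac{b_i^2}{a^2}.$$
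For this choice $\operatorname{tr}(\Xi B_X)\ge0$, and (8) and (25) give
$$\mathcal T+\frac\alpha4(\sigma-l)\ge\sum_il_i\Big[c(r_i)+\frac{(1+\alpha)r_i-1}4\Big].\tag{26}$$

Let $r\equiv1/\eta-1$. It is positive because $\sigma-l\ge\sum_it_il_i>0$. If $r\le1/2$, choose $1+\alpha=(1-r)/r^{3/2}>1$. The bracket in (26) is convex on $(0,1]$, increasing on $[1,\infty)$ and stationary at $r_i=r$. It is therefore minimal at $r_i=r$. Dividing (26) by $l$ gives
$$1/C\ge c(r)-(1-r)/4,$$
which is (16). If $1/2<r<1$, then $c(r)-1=(1-\sqrt r)^2/(2\sqrt r)\le(1-r)/4$, and (16) follows from $C\le1$.

## V. Conclusion

For overdamped linear systems without feedback, the threshold $\eta=1/2$ of Ref. [4] is stable. Any sequence of such systems with $C\to1$ has $\limsup\eta\le1/2$, however quickly the dimensions and the driving grow. The loss of capacity above the threshold can be cubic in $\eta-1/2$, but no smaller in order. The square-root bound fails for driven signals throughout $1/2<\eta<1$, although it misses the optimal $1/C$ by less than $1/4$.

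The examples that establish the optimality of both laws in (2) use only a bare sensor. Memory can therefore improve neither the exponent at $\eta=1/2$ nor the leading behavior at $\eta=1$.

We have not determined the best constant in the cubic law, and the constants in (13) and (15) are far apart. We also do not know whether (14) remains the exact optimum for sensors with several degrees of freedom. Our proofs do not cover nonlinear dynamics or feedback.

## Appendix A: Steady state and spectral formulas

The three blocks of the stationary Lyapunov equation for (3) are
$$A\Sigma+\Sigma A^\top=2D,\qquad H=KL+L\tilde A,\qquad KR+RK^\top=2(I+N).$$
The last block shows that $R>0$, and the second gives (5). The first is equivalent to $\tilde A\Sigma+\Sigma\tilde A^\top=2D$.

*Learning rate.* We have $\nabla_y\ln\rho(x,y)=-Me$ and $\nu=L\tilde Ax-(K-M)e$. Stationarity implies $\langle\nu\cdot\nabla_y\ln\rho(y)\rangle=0$. Thus
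$$l=-\langle\nu\cdot Me\rangle=\operatorname{tr}(K-M),\qquad \sigma-l=\langle|\nu|^2\rangle .$$
Multiplying the last block by $M$ and taking the trace gives $l=\operatorname{tr}(NM)$. Since $v=-L\tilde A(s+\tilde A)^{-1}\Gamma$, we have $\langle|L\tilde Ax|^2\rangle=\frac1\pi\int\|v\|^2d\omega$, which proves (8).

*Entropy production.* In the Fourier convention $d/dt\to-s$, the spectral density of $x$ is
$$(A-s)^{-1}\Sigma+\Sigma(A^\top+s)^{-1}=2(s+\tilde A)^{-1}D(\tilde A^\top-s)^{-1}.$$
The input $Hx$ therefore has density $2S$. Integration by parts gives $\sigma=\langle|F|^2\rangle-\operatorname{tr}K$. In frequency space, $F=-s\chi Hx-\sqrt2K\chi\xi^{\rm y}$, so that
$$\langle|F|^2\rangle=\frac1\pi\int\big(\omega^2\|\chi\Phi\|^2+\|K\chi\|^2\big)\,d\omega .$$
Equation (7) follows from $\|K\chi\|^2=\omega^2\|\chi\|^2-m+2\operatorname{Re}\operatorname{tr}K\chi$ and $\frac1\pi\int\operatorname{Re}\operatorname{tr}K\chi\,d\omega=\operatorname{tr}K$.

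*Transfer entropy rate.* The history of $y$ is equivalent to that of $Hx+\sqrt2\xi^{\rm y}$. The error covariance $P$ of the stationary Kalman–Bucy filter solves $AP+PA^\top+PH^\top HP/2=2D$, and the eigenvalues of $A+PH^\top H/2$ have positive real parts [14]. By definition, $\mathcal T=\operatorname{tr}(HPH^\top)/4$.

The function $G\equiv I+H(s+A)^{-1}PH^\top/2$ satisfies $GG^*=I+S(-\omega)$. Its determinant has no zeros in $\operatorname{Re}s>0$, so the equality case of (9) gives (6).

## Appendix B: An inequality for spectra of Markovian form

We prove (18). Write $W_0=I+J/\omega+Q/\omega^2$, where $J$ and $Q$ are Hermitian, $\operatorname{tr}J=0$, and $W_0\ge0$ for all $\omega\ne0$.

Let $f(w)\equiv w-1$ for $w\le1$ and $f(w)\equiv\ln w$ for $w\ge1$. This function is concave and continuously differentiable, and
$$\bar h(w)=f(w)-2(w-1)f'(w).\tag{B1}$$
For $|t|\le1$, define
$$\mathcal I(t)\equiv\int\operatorname{tr}f(I+tJ/\omega+Q/\omega^2)\,d\omega .$$
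The argument of $f$ is a convex combination of $W_0(\omega)$ and $W_0(-\omega)$, and hence positive semidefinite. The integrand grows at most logarithmically at $\omega=0$. It is $O(\omega^{-2})$ at infinity because $\operatorname{tr}J=0$.

The function $\mathcal I$ is even, by the substitution $\omega\to-\omega$. It is concave because $\operatorname{tr}f$ is concave on Hermitian matrices. Thus $\mathcal I(t)\ge\mathcal I(1)$ for $0<t<1$.

Rescaling $\omega$ by $t$, and then using the tangent inequality for $\operatorname{tr}f$ at $W_0$, gives
$$t\,\mathcal I(1)\le t\,\mathcal I(t)=\int\operatorname{tr}f\big(I+t^2(W_0-I)\big)\,d\omega\le\mathcal I(1)-(1-t^2)\int\operatorname{tr}[(W_0-I)f'(W_0)]\,d\omega .$$
Dividing by $1-t$ and letting $t\uparrow1$, we obtain $\mathcal I(1)\ge2\int\operatorname{tr}[(W_0-I)f'(W_0)]\,d\omega$. By (B1), this is (18).

## Appendix C: Transfer entropy rate at weakened coupling

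We prove (24). Let $\operatorname{sv}_j$ denote singular values in decreasing order, padded with zeros. We use the following standard facts [15].

- Weyl's inequalities: ordered eigenvalues are monotone in the matrix order, and $\operatorname{sv}_j(B_1+B_2)\le\operatorname{sv}_1(B_1)+\operatorname{sv}_j(B_2)$.
- Horn's inequality: $\prod_{j\le k}\operatorname{sv}_j(B_1B_2)\le\prod_{j\le k}\operatorname{sv}_j(B_1)\operatorname{sv}_j(B_2)$.
- If two decreasing nonnegative sequences satisfy $\prod_{j\le k}a_j\le\prod_{j\le k}b_j$ for all $k$, then $\sum_j\ln(1+a_j)\le\sum_j\ln(1+b_j)$.

Set $Y\equiv\chi\Phi$ and
$$\phi_j\equiv\operatorname{sv}_j(\Phi),\qquad \tau_j\equiv\operatorname{sv}_j(g^\top Y),\qquad z_j\equiv\operatorname{sv}_j(Z),\qquad \lambda_j\equiv\operatorname{sv}_j(n^\top Mn).$$
By (4), $\sum_j\lambda_j=l$.

*Bound on the input spectrum.* Since $\Theta^*\Theta\le I+\Phi^*\Phi$, we can write $1+\phi_j^2=e^{\delta_j}\operatorname{sv}_j(\Theta)^2$ for $j\le d$, with $\delta_j\ge0$ and $\sum_j\delta_j=\delta$. The matrix $V_1$ is a contraction, so (19) gives
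$$\operatorname{sv}_j(\Theta)^2\le(1+\tau_j)^2\le6+\tfrac65\tau_j^2 .$$
It follows that
$$1+\epsilon^2\phi_j^2\le e^{\delta_j}(1+5\epsilon^2)\big(1+\tfrac65\epsilon^2\tau_j^2\big).$$
If $\phi_j^2\ge5$, then $\ln(1+5\epsilon^2)\le3\epsilon^2\ln(1+\phi_j^2)$, because $3\ln6>5$. If $\phi_j^2\le5$, we have directly $\ln(1+\epsilon^2\phi_j^2)\le\epsilon^2\phi_j^2\le3\epsilon^2\ln(1+\phi_j^2)$. Summing over $j$ yields
$$\ln\det(I+\epsilon^2S)\le\delta+3\epsilon^2\ln\det(I+S)+\sum_j\ln\big(1+\tfrac65\epsilon^2\tau_j^2\big).\tag{C1}$$

*Bound on $\tau_j$.* Equation (4) implies $MK+K^\top M=2M^2+2MNM$. For any complex vector $u$, therefore,
$$|Mu|^2\le\operatorname{Re}\,u^*M(K-s)u\le|Mu|\,|(K-s)u| .$$
Thus $M\chi$ is a contraction, and $\operatorname{sv}_j(MY)\le\phi_j$. Moreover, $\omega^2YY^*\le Z$ gives $\operatorname{sv}_j(Y)\le\sqrt{z_j}/|\omega|$.

Apply Horn's inequality first to $g^\top Y=2(M^{1/2}n)^\top(M^{1/2}Y)$ and then to $Y^*(MY)$. The result is
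$$\prod_{j\le k}\tau_j^2\le\prod_{j\le k}4\lambda_j\operatorname{sv}_j(Y^*MY)\le\prod_{j\le k}\frac{4\lambda_j\phi_j\sqrt{z_j}}{|\omega|}.$$
By the third fact above and $(1+ab)^2\le(1+a^2)(1+b^2)$,
$$\sum_j\ln\big(1+\tfrac65\epsilon^2\tau_j^2\big)\le\frac12\ln\det(I+\epsilon^2S)+\frac12\sum_j\ln\Big[1+\Big(\frac{24}5\Big)^2\frac{\epsilon^2\lambda_j^2z_j}{\omega^2}\Big].\tag{C2}$$

*Integration.* We have $(24/5)^2z\le36\max(1,2z/3)$. We also have $\ln\max(1,2z/3)\le E(z)$, since $2\ln z-z+1\le2\ln2-1<\ln(3/2)$. Each logarithm in the last sum of (C2) is therefore at most $\ln(1+36\epsilon^2\lambda_j^2/\omega^2)+E(z_j)$. Combining (C1) and (C2) gives
$$\ln\det(I+\epsilon^2S)\le2\delta+6\epsilon^2\ln\det(I+S)+\sum_j\ln\Big(1+\frac{36\epsilon^2\lambda_j^2}{\omega^2}\Big)+\operatorname{tr}E(Z).$$
Integrate with the measure $d\omega/\pi$. Using (21), $\sum_j\lambda_j=l$ and $\int\ln(1+b^2/\omega^2)\,d\omega=2\pi|b|$, we obtain (24).
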